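# The Price of Non-Overlapping Polytopes for Reference Governors: Tight Bounds on the Number of Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reference governor can handle a non-convex constraint set by cutting it into non-overlapping polytopes and passing from one to the next. We ask how many more transitions this takes than with polytopes that may overlap, when one optimally chosen decomposition must serve all pairs of setpoints. For planar polygonal domains with $n$ vertices the worst-case factor is $\Theta(\log n)$. The lower bound needs no holes, and the upper bound allows any number of them. If both schemes use hyperrectangles, the factor is bounded by a constant depending only on the dimension. In dimension three and higher, where we allow polytopes to touch along low-dimensional faces, general polytopes lose at most 31 transitions. For a class of systems with identical uncoupled axes and only position constraints, the same multiplicative orders hold for the minimum maneuver time, taken over all positive safety margins.

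## I. Introduction

Reference governors (RGs) enforce pointwise-in-time constraints by modifying the command sent to a pre-stabilized system [2]. For a linear system and a polytopic constraint set, they keep the command and the state inside the Maximal Output Admissible Set (MOAS) [3]. A non-convex constraint set can be treated as a union of polytopes, with one MOAS for each.

There are two ways to form this union. In [4], and in planners such as [5], the polytopes may overlap. Castroviejo-Fernandez and Kolmanovsky [1] instead use a *connected collection of polytopes*, whose elements meet only along flat *gates*. They bridge each gate by a *weak extension*, plan a path in the adjacency graph, and prove finite-time convergence. They also observe that entering the MOAS of every set on the path may slow the system down.

Part of this slowdown is due to the choice of collection. In this work we ask how much of it is unavoidable. *Can one collection be chosen so that, between every two setpoints, it needs about as few transitions as overlapping polytopes would?* The difficulty is that a long element which serves one pair of setpoints blocks every element that would cross it.

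Let $N_{\mathcal C}(p,q)$ be the number of elements on a shortest path from $p$ to $q$ in a decomposition $\mathcal C$. Let $L(p,q)$ be the least number of overlapping polytopes leading from $p$ to $q$. We prove the following.

- There are simple polygons with $n$ vertices, for arbitrarily large $n$, in which every decomposition has a pair with $L=1$ and $N_{\mathcal C}\ge\log_2n-3$ (Theorem 1).
- Every polygonal domain with $n$ vertices, with any number of holes, is represented by a connected collection of polynomial size with $N_{\mathcal C}=O(\log n)L$ for all pairs (Theorem 3).
- In dimension $d\ge3$ some decomposition satisfies $N_{\mathcal C}\le L+31$ for all pairs (Theorem 2). For $d\ge3$ we allow contacts of dimension below $d-1$, but never cross them. Without this allowance some sets have no decomposition at all.
- If the constraint set is a union of hyperrectangles and both schemes use hyperrectangles, the loss is a constant factor in each dimension. The transition regions then have a margin proportional to the grid spacing (Theorem 4).
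- For uncoupled axes with nonnegative step responses and no positive real poles or zeros, subject only to position constraints, these multiplicative orders carry over to the minimum maneuver time over all positive margins (Theorem 5). The axes must be identical unless hyperrectangles are used.

The closest earlier bounds that we know come from decompositions of low stabbing number. The triangulations of Hershberger and Suri [6] give the factor $O(\log n)$ in simple polygons and $O(\sqrt h\log n)$ with $h$ holes. De Berg and van Kreveld [7] obtain the same orders for rectangles, and show that stabbing numbers of order $\sqrt h+\log n$ can be unavoidable. Stabbing lower bounds do not apply to our question, since a path may detour around the elements that a segment stabs. We use such detours to remove the factor $\sqrt h$ and, for rectangles, the logarithm as well.

Davies [8] and Chang *et al.* [9] proved that overlapping connected planar regions can be replaced by disjoint ones at constant distortion; see also [10]. Their regions are not convex, and Theorem 1 shows that they cannot be made so. Our Algorithm 1 and its analysis adapt the buffered cop decomposition of Chang *et al.* [11], with the added requirement that every piece be straight. Cutting in random order and cutting along facets are ideas from binary space partitions [12]. Lemma 4 uses input shaping [13].

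The rest of this section fixes notation. Section II defines the quantities being compared, Section III contains the results and their proofs, and Section IV gives two examples. We have not optimized any constants.

### A. Notation

The interior of a set $S$ is $\operatorname{int}S$, the Euclidean unit ball is $\mathcal B$, and $\oplus$ is the Minkowski sum. The segment with ends $p,q$ is $[p,q]$. Two disjoint vertex sets of a graph are adjacent if an edge joins them.

### B. Polytopes

All polytopes are convex, compact and full-dimensional, and hyperrectangles are axis-parallel. The constraint set $\mathcal Y\subset\mathbb R^d$, $d\ge2$, is a finite union of polytopes and has connected interior. For $d=2$, it is a *polygonal domain* if its boundary consists of pairwise disjoint simple closed polygons.

## II. Transitions and maneuver times in unions of polytopes

### A. Decompositions and connected collections

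**Definition 1.** A **decomposition** of $\mathcal Y$ is a finite family of polytopes, called elements, with disjoint interiors and union $\mathcal Y$. Two elements are **adjacent** if their intersection, called their **gate**, has dimension $d-1$. A decomposition is a **connected collection** if its adjacency graph is connected and any two elements that meet are adjacent.

The last notion is that of [1, Definition 2]. We say that two elements are *within $j$ gates* if their distance in the adjacency graph is at most $j$.

The **weak extension** of adjacent elements $P,P'$ is defined by all their facet inequalities except the two that support the gate [1, Proposition 2]. It lies in $P\cup P'$ and contains a neighborhood of every point in the relative interior of the gate.

**Definition 2.** Let $p,q\in\operatorname{int}\mathcal Y$.

- $N_{\mathcal C}(p,q)$ is the least number of elements on a path in the adjacency graph of $\mathcal C$ whose first element contains $p$ and whose last contains $q$.
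- $L(p,q)$ is the least $\ell\ge1$ for which there are points $p=p_0,\dots,p_\ell=q$ and polytopes $K_i\subseteq\mathcal Y$ with $p_{i-1},p_i\in\operatorname{int}K_i$.
- $L^\square(p,q)$ is defined like $L(p,q)$, with hyperrectangles $K_i$.

A segment in $\operatorname{int}\mathcal Y$ can be thickened to a polytope. Hence $L$ is the link distance, the least number of segments of a polygonal path in $\operatorname{int}\mathcal Y$. Passing alternately through interior points of elements and relative interior points of gates gives

$$L(p,q)\le 2N_{\mathcal C}(p,q).\tag{1}$$

### B. Reference governors

Consider the system

$$x_{k+1}=Ax_k+Bv_k,\qquad y_k=Cx_k+Dv_k,\tag{2}$$

where $v_k,y_k\in\mathbb R^d$. The output is a position, and the only constraint is $y_k\in\mathcal Y$.

**Assumption 1.** $A$ is Schur, $(C,A)$ is observable, and $D+C(I-A)^{-1}B=I$.

For a polytope $K$ and a margin $\epsilon>0$, the tightened MOAS $\mathcal O(K,\epsilon)$ consists of the pairs $(v,x)$ such that $\{v\}\oplus\epsilon\mathcal B\subseteq K$ and the output from $x$ under the constant command $v$ never leaves $K$.

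**Definition 3.** Let $\mathcal K$ be a family of polytopes in $\mathcal Y$, and let $x_0$ be the equilibrium for the command $p$. The **maneuver time** from $p$ to $q$ is the least $T\ge1$ for which there are $\epsilon>0$, commands $v_{-1}=p,\ v_0,\dots,v_{T-1}=q$, and sets $K_k\in\mathcal K$ with

$$(v_{k-1},x_k),\ (v_k,x_k)\in\mathcal O(K_k,\epsilon),\qquad 0\le k<T.\tag{3}$$

We denote it by $T_{\mathcal C}$ if $\mathcal K$ consists of the elements and weak extensions of $\mathcal C$, by $T^\star$ if $\mathcal K$ contains all polytopes in $\mathcal Y$, and by $T^\square$ if it contains all hyperrectangles in $\mathcal Y$.

Condition (3) says that a safe set is adopted only when the held command is safe for it. This is the switching rule of [1, Algorithm 1]. Thus $T_{\mathcal C}$ is the time of the fastest RG that uses the safe sets and switching rule of [1].

### C. Scaffolds

To build decompositions we first draw a network of segments that do not cross, and then thicken it.

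**Definition 4.** A **scaffold** consists of finitely many nodes and connectors in $\operatorname{int}\mathcal Y$. The **nodes** are pairwise disjoint points or closed segments. A **connector** is a segment whose ends lie on two different nodes and whose relative interior meets no node and no other connector.

## III. Theoretical analysis

### A. A logarithmic lower bound in the plane

Of two crossing corridors, at most one can be spanned by a single element. The first result iterates this obstruction while keeping the lines of sight open.

**Theorem 1.** *For every $m\ge1$ there is a simple polygon $\mathcal Y$ with $9(2^m-1)$ vertices and the following property. Every decomposition $\mathcal C$ of $\mathcal Y$ has points $p,q$, each interior to an element, with $L(p,q)=1$ and $N_{\mathcal C}(p,q)\ge m+1$.*

*Proof.* Consider the nine-vertex polygon

$$Q=\{(\tau,z):-1\le\tau\le0,\ |z|\le\tfrac14-\tau\}\ \cup\ \{(\tau,z):0\le\tau\le1,\ \big||z|-\tau\big|\le\tfrac14\}.$$

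Its *base* is the side $\tau=-1$. For $s=\pm1$, its *port* $s$ is the side $\tau=1$, $|z-s|\le\frac14$.

For a word $u=(u_0,\dots,u_{j-1})\in\{\pm1\}^j$ put

$$f_u(t)=\sum_{i<j}u_i16^{-i}(t-2i).$$

For $0\le j<m$, the *room* $Q_u$ of level $j$ is the set of points $(t,y)$ whose local coordinates $\tau=t-2j$ and $z=16^j(y-f_u(t))$ lie in $Q$. Let $\mathcal Y$ be the union of all rooms.

Suppose two words $u,u'$ of length $j$ first differ at position $i$. For $t\ge2j-1$,

$$|f_u(t)-f_{u'}(t)|\ge2\cdot16^{-i}(t-2i)\left(1-\tfrac1{15}\right)\ge16^{1-j}.$$

Since $|z|\le\frac54$ on $Q$, rooms of the same level are disjoint. In the coordinates of $Q_u$, the base of its child $Q_{us}$ is $\tau=1$, $|z-s|\le\frac5{64}$, which lies inside port $s$. The rooms are therefore glued along a binary tree, and $\mathcal Y$ is a simple polygon with $9(2^m-1)$ vertices.

Let $w\in\{\pm1\}^m$. In the coordinates of the room of its prefix of length $j$, the graph of $f_w$ satisfies

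$$|z-w_j\tau|\le\sum_{i\ge1}(2i+1)16^{-i}=\tfrac{47}{225}<\tfrac14\qquad(|\tau|\le1).$$

Hence $\mathcal Y$ contains a thin parallelogram $K_w$ around the graph of $f_w$ over $[-1,2m-1]$.

We claim that every room has a port such that no element meets both this port and the base. Otherwise, there are elements $P_+,P_-$ containing segments from the base to ports $+1$ and $-1$. These segments stay in the room, so they are graphs of affine functions $z_\pm(\tau)$ with $|z_\pm(0)|\le\frac14$. Then

$$z_+(-1)=2z_+(0)-z_+(1)\le\tfrac12-\tfrac34<0,$$

and likewise $z_-(-1)>0$. The segments thus cross transversally at a point in the relative interior of both. If $P_+\ne P_-$, a line separating the two elements would have to contain both segments, which is impossible. If $P_+=P_-$, this element contains the point $(\tau,z)=(1,0)$, which is outside $\mathcal Y$. This proves the claim.

Choose $w$ letter by letter, always taking such a port. Let $a$ and $b$ be the points of the graph of $f_w$ at $t=-1$ and $t=2m-1$. For $j<m$, let $\Omega_j$ be the union of the chosen room of level $j$ and all its descendants, and let $\Omega_m=\{b\}$.

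The base of the chosen room of level $j$ separates $\Omega_j$ from the rest of $\mathcal Y$, and any segment in $\mathcal Y$ from this base to $\Omega_{j+1}$ meets the chosen port. So an element that meets $\Omega_{j+1}$ misses this base and lies in $\Omega_j$. By induction, on any path starting from an element that contains $b$, none of the first $m$ elements contains $a$.

Finally, pick $p,q\in\operatorname{int}K_w$, each interior to an element. Take them so close to $a$ and $b$ that these elements contain $a$ and $b$, respectively. ∎

### B. From scaffolds to decompositions

We turn to upper bounds. The first lemma converts a scaffold into a decomposition.

**Lemma 1.** *Let $\mathcal D$ be a decomposition of $\mathcal Y$, and take a scaffold whose nodes meet the interior of every element of $\mathcal D$. There is a decomposition $\mathcal C$ of $\mathcal Y$ such that:*

1. *each node $s$ is interior to an element $E_s$;*
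2. *$E_s$ and $E_{s'}$ are within two gates whenever a connector joins $s$ and $s'$;*
3. *every element is within two gates of some $E_s$;*
4. *every element lies in $\operatorname{int}\mathcal Y$ or in an element of $\mathcal D$.*

*For $d=2$, the size of $\mathcal C$ is polynomial in the sizes of $\mathcal D$ and of the scaffold.*

*Proof.* Let $E_s=s\oplus[-\eta,\eta]^d$. For small $\eta$, these polytopes are pairwise disjoint and lie in $\operatorname{int}\mathcal Y$, and each meets only the connectors that end on its node.

A connector $e$ from $s$ to $s'$ leaves $E_s$ at a point $a$ and enters $E_{s'}$ at a point $a'$. The segments $[a,a']$ of different connectors are disjoint. Let $H$ be the closed outer half-space of a facet of $E_s$ through $a$, and define $H'$ likewise at $a'$. Since $e$ starts in $\operatorname{int}E_s$, we have $a'\in\operatorname{int}H$, and similarly $a\in\operatorname{int}H'$. Put

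$$E_e=\big([a,a']\oplus[-\eta',\eta']^d\big)\cap H\cap H'.$$

For small $\eta'$, all the $E_s$ and $E_e$ lie in $\operatorname{int}\mathcal Y$ and have disjoint interiors. Near $a$ the set $E_e$ coincides with $H$, so it is adjacent to $E_s$. In the same way it is adjacent to $E_{s'}$.

Now start from the elements of $\mathcal D$. While a facet of some $E_s$ or $E_e$ meets the interior of a current part, cut that part along the hyperplane of the facet. Both halves meet the facet in a set of dimension $d-1$. All parts are unions of cells of one finite hyperplane arrangement. The process therefore stops, and the size bound follows.

Each final part either lies in one of the $E_s,E_e$ or has interior disjoint from all of them. Let $\mathcal C$ consist of the $E_s$, the $E_e$, and the parts of the second kind. By the hypothesis on the nodes, no part of the second kind is a whole element of $\mathcal D$. It was therefore produced by a cut, and is adjacent to some $E_s$ or $E_e$. ∎

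The next lemma removes the low-dimensional contacts that a connected collection must not have.

**Lemma 2.** *Let $\mathcal C$ be a decomposition of $\mathcal Y$ with connected adjacency graph.*

*(i) Suppose $\mathcal Y$ is a polygonal domain, and each of its vertices is a vertex of every element containing it. Then $\mathcal Y$ is represented by a connected collection $\mathcal C'$, of size polynomial in that of $\mathcal C$, with $N_{\mathcal C'}\le N_{\mathcal C}+2$.*

*(ii) In any dimension, the elements can be shrunk, with arbitrarily small loss of volume, to a connected collection with the same adjacency graph.*

*Proof.* (i) Choose $\eta$ so small that the discs of radius $2\eta$ about the vertices of the elements are disjoint, and each meets only the edges through its center. At every vertex of every element, cut off the isosceles triangle with legs $\eta$. Merge the triangles with common apex $z$ into a polygon $W_z$.

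If these triangles surround $z$, then $W_z$ is a convex polygon inscribed in a circle. Otherwise they form a single fan; at vertices of $\mathcal Y$ this uses the hypothesis. A fan of angle at most $\pi$ is convex. A larger angle occurs only at a reflex vertex of $\mathcal Y$. There we split $W_z$ into two convex polygons along a ray from $z$ that avoids the old edges.

Two polygons of the new decomposition that meet in a single point must meet at a vertex of one of them. An old vertex now lies in at most two elements, and these share a segment. A new vertex on $\partial\mathcal Y$ lies in two elements, which share a segment. Any other new vertex is surrounded by exactly three elements, which are pairwise adjacent. So any two elements that meet are adjacent.

The middle part of every old gate survives. Every point of an old element lies in its truncation or in a new element adjacent to that truncation. This gives connectedness and the bound.

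(ii) For every two facet inequalities $\alpha^\top y\le\beta$ and $\alpha'^\top y\le\beta'$ of an element, add the inequality $(\alpha+\alpha')^\top y\le\beta+\beta'-\eta$. This removes every point lying on two facets. A common point of two non-adjacent elements lies on two facets of one of them, since otherwise both are half-spaces near it. Such elements therefore become disjoint. Any given point on at most one facet has a neighborhood that is unaffected for small $\eta$. Hence the gates survive and the lost volume tends to zero. ∎

For $d\ge3$, segments in general position do not cross, and the loss becomes additive.

**Theorem 2.** *If $d\ge3$, then $\mathcal Y$ has a decomposition $\mathcal C$ with $N_{\mathcal C}(p,q)\le L(p,q)+31$ for all $p,q\in\operatorname{int}\mathcal Y$.*

*Proof.* Take any decomposition $\mathcal D$, for instance the one cut out by the facet hyperplanes of the polytopes forming $\mathcal Y$. Choose an interior point, called a *hub*, in each element, in general position. Join each two hubs $c,c'$ by a polygonal path in $\operatorname{int}\mathcal Y$ whose number of segments is odd and at most $L(c,c')+1$. Perturb the bends so that any four or fewer hubs and bends are affinely independent.

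The nodes are the hubs and the even-numbered segments of the paths. The connectors are the odd-numbered segments. For each node that is not a hub we add one more connector, unless already present, from one of its ends to the hub of an element containing that end. By general position this is a scaffold. Let $\mathcal C$ be given by Lemma 1.

The elements $E_c,E_{c'}$ of two hubs are within $L(c,c')+2$ gates, and every element is within four gates of the element of some hub. Let $c,c'$ be such hubs for elements containing $p,q$. By (1), $L(p,c)\le10$ and $L(q,c')\le10$. Hence

$$N_{\mathcal C}(p,q)\le1+4+\big(L(p,q)+20+2\big)+4.\qquad∎$$

### C. Uncrossing paths in a planar graph

In the plane we must decide, at each crossing, which segment continues. We treat this as a problem on graphs.

Let $G$ be a connected planar graph with vertex set $V$. Let $\Gamma$ be a nonempty family of paths in $G$, called *tracks*, that cover all edges. A *run* is a single vertex or a subpath of a track. Let $\Lambda$ be either

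- (a) $\lceil\log_2(2|V|^2|\Gamma|)\rceil$, or
- (b) the number of colors in a coloring of $\Gamma$ in which tracks of the same color are vertex-disjoint.

We will partition $V$ into runs, called *pieces*, using two operations. The first grows a set along the tracks that leave it. For disjoint $U,S\subseteq V$, a *ray* of $(U,S)$ is a maximal subpath of a track inside $U$ that is followed on this track, at one of its ends, by a vertex of $S$. We orient the ray toward one such end.

**Lemma 3.** *The vertices on the rays of $(U,S)$ can be partitioned into runs with the following property. Each run has a parent, which is an adjacent run of the partition or an adjacent vertex of $S$. From any run, at most $\Lambda$ parent steps lead to $S$.*

*Proof.* Order the rays, and let each vertex be owned by the first ray that contains it. Take as runs the maximal subpaths of each ray that it owns. The vertex following such a run is in $S$ or is owned by an earlier ray, and it determines the parent.

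In case (b), order the rays by color. Rays of one color are disjoint, so the color strictly decreases along a chain of parents.

In case (a), there are $M\le|V||\Gamma|$ rays. Order them by independent uniform ranks in $[0,1]$. Fix a vertex and walk from it to $S$, always following the ray that owns the current vertex. At each vertex, reveal one at a time the unrevealed ranks of the rays through it.

By induction, the owner of the current vertex has the least rank revealed so far. The number of runs visited is therefore at most the number $J$ of successive minima in the revealed sequence, completed by the remaining ranks. Which rank is revealed next depends only on those already revealed, so this sequence is independent and uniform. Its $i$-th term is a new minimum with probability $1/i$, independently of the others. Hence

$$\mathbb E\,2^J=\prod_{i=1}^M\Big(1+\frac1i\Big)=M+1,\qquad \mathbb P(J>\Lambda)\le\frac{M+1}{2^{\Lambda+1}}\le\frac1{2|V|}.$$

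By the union bound, some order works for all starting vertices. ∎

The second operation connects three vertices of a connected set $U\subseteq V$. Let $\lambda_U(a,b)$ be the least number of runs in $U$ whose concatenation is a walk from $a$ to $b$. A *geodesic* is a walk attaining this number and, subject to that, having the fewest edges. It is a simple path. We cut it into pieces by giving each junction vertex to the earlier run. If $a,b$ lie in its $i$-th and $j$-th pieces, minimality gives

$$|i-j|\le\lambda_U(a,b)+1.\tag{4}$$

A *spine* through $a_1,a_2,a_3\in U$ has two *branches*. The first is a geodesic from $a_1$ to $a_2$. The second, possibly empty, is the part of a geodesic from $a_3$ to $a_1$ that precedes its first vertex on the first branch. The spine is connected, and (4) holds on each branch.

Algorithm 1 combines the two operations. It groups the pieces into *clusters*, whose age is given by their order of creation.

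---

**Algorithm 1.** $\mathrm{Assign}(U,\mathcal A)$

**Require:** a connected set $U$ of unassigned vertices and a list $\mathcal A$ of clusters. The first call is $\mathrm{Assign}(V,\emptyset)$.

1. **If** some $X\in\mathcal A$ is not adjacent to $U$, perform a *growth step*:
   - Let $S$ be the set of neighbors of $U$ in clusters of $\mathcal A$ younger than $X$.
   - Cut the rays of $(U,S)$ into pieces by Lemma 3. Add each piece to the cluster in which its chain of parents ends.
   - Set $\mathcal A'=\mathcal A\setminus\{X\}$. We say that $X$ is *dropped*.
2. **Else** perform a *spine step*:
   - Create a cluster $Z$ consisting of a spine in $U$ that contains a neighbor of every cluster of $\mathcal A$.
   - Set $U_Z=U$ and $\mathcal A'=\mathcal A\cup\{Z\}$.
3. Call $\mathrm{Assign}(U',\mathcal A')$ for each component $U'$ of the unassigned part of $U$.

---

For $a,b\in V$, let $\rho(a,b)$ be the distance between their pieces in the graph obtained by contracting every piece.

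**Proposition 1.** *Algorithm 1 partitions $V$ into runs so that $\rho(a,b)\le1760\Lambda$ whenever $a$ and $b$ lie on a common track.*

*Proof.* By induction, the following hold at every call:

- every vertex outside $U$ that is adjacent to $U$ was assigned, in an ancestor call, to a cluster of $\mathcal A$;
- all clusters are connected, and those of $\mathcal A$ are pairwise adjacent.

In a spine step, $U$ and the clusters of $\mathcal A$ are connected and pairwise adjacent. As $G$ has no $K_5$ minor, $|\mathcal A|\le3$. So the spine exists, and no list has more than four members. Each call assigns a vertex or shortens the list, so the algorithm terminates. Every cluster $Z$ stays inside $U_Z$.

*Step 1: clusters stay close to their spines.* Suppose a vertex joins $Z$ in a growth step that drops $X$. Then $X$ is older than $Z$. Only new clusters enter a list, so $X$ is one of the at most three clusters listed in the call that created $Z$. The chain of parents of the vertex ends at a vertex of $Z$ assigned in an ancestor call. If that call was a growth step, it dropped a different cluster.

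Hence at most three chains lead from any $a\in Z$ to a vertex $\pi(a)$ of the spine, and they stay in $Z$. Each parent step uses one run and one edge. Thus

$$\rho(a,\pi(a))\le3\Lambda,\qquad\lambda_{U_Z}(a,\pi(a))\le6\Lambda.$$

Let $a,b\in Z$ lie on a run contained in $U_Z$, with $\pi(a),\pi(b)$ on the same branch. By (4),

$$\rho(a,b)\le3\Lambda+(12\Lambda+2)+3\Lambda\le20\Lambda.\tag{5}$$

*Step 2: few clusters can be the oldest on a run through a given vertex.* For a vertex $a$, let $\mathcal A(a)$ be the set $\mathcal A\cup\mathcal A'$ of the call that assigns $a$. It has at most four members. Let $R$ be a run and $X$ the oldest cluster meeting it. We claim that

$$R\subseteq U_X\qquad\text{and}\qquad X\in\mathcal A(a)\ \text{ for all }a\in R.\tag{6}$$

The inclusion holds because $R$ meets $U_X$ and all outside neighbors of $U_X$ belong to older clusters.

Suppose $X\notin\mathcal A(a)$ for some $a\in R$. Since $a\in U_X$, the cluster $X$ was dropped in a call whose set $U$ contains $a$, and that call did not assign $a$. No vertex of $U$ ever joins $X$, so $R$ leaves $U$. Follow $R$ from $a$ to a first vertex outside $U$. This vertex lies in a listed cluster. That cluster is not $X$, which is not adjacent to $U$, so it is younger than $X$. Then $a$ lies on a ray and was assigned in that call, a contradiction.

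*Step 3: shortcutting a run.* Let $R$ and $X$ be as in Step 2. Split the vertices $a\in R\cap X$ into two classes according to the branch containing $\pi(a)$. Traverse $R$, and on reaching a vertex of $X$, jump to the last vertex of its class. This links the ends of $R$ by at most two jumps, four edges, and three subruns that avoid $X$. By (5) and (6), the jumps and edges contribute at most $44\Lambda$ to $\rho$.

Treat the subruns recursively. Nested runs in this recursion have distinct oldest clusters. By (6), all these clusters belong to $\mathcal A(a)$ for any vertex $a$ of the innermost run. The recursion therefore has at most four levels, and it treats at most $1+3+9+27=40$ runs. The total is at most $40\cdot44\Lambda$. ∎

### D. A matching upper bound in the plane

We can now show that the order in Theorem 1 is the worst possible, however many holes there are.

**Theorem 3.** *There is an absolute constant $\kappa$ such that every polygonal domain $\mathcal Y$ with $n$ vertices is represented by a connected collection $\mathcal C$, with $n^{O(1)}$ elements, satisfying*

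$$N_{\mathcal C}(p,q)\le\kappa\log n\cdot L(p,q)\qquad\text{for all }p,q\in\operatorname{int}\mathcal Y.$$

*Proof.* Let $\mathcal D$ be a triangulation of $\mathcal Y$ on its own vertices. It has fewer than $2n$ triangles, and we may assume that it has at least two. Choose a hub in the interior of each. For every two hubs with $L\le3$, draw a polygonal path of at most three segments between them in $\operatorname{int}\mathcal Y$.

The union of these segments is a plane graph $G$, whose vertices are their ends and isolated intersection points. Take the segments as tracks. There are $O(n^2)$ tracks and $O(n^4)$ vertices, so in case (a) we have $\beta:=1760\Lambda=O(\log n)$.

Consider a path with $L(c,c')$ segments between two hubs $c,c'$. Each bend is joined by a segment in $\operatorname{int}\mathcal Y$ to the hub of a triangle containing it. Consecutive hubs obtained in this way have $L\le3$. Hence $G$ is connected, and Proposition 1 gives

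$$\rho(c,c')\le3\beta L(c,c').$$

The pieces are pairwise disjoint points and segments. Take them as nodes, and take the edges of $G$ between different pieces as connectors. Apply Lemma 1 to this scaffold.

An element containing $p$ is within two gates of the element of some piece. Let $a$ be a vertex of that piece, so that $L(p,a)\le6$ by (1). As $a$ lies on one of the drawn paths, some hub $c$ has $L(a,c)\le2$ and $\rho(a,c)\le2\beta$. Define $a',c'$ from $q$ in the same way. Then $L(c,c')\le L(p,q)+16$, and

$$N_{\mathcal C}(p,q)\le5+2\rho(a,a')\le5+8\beta+6\beta\big(L(p,q)+16\big).$$

Property 4 of Lemma 1 gives the hypothesis of Lemma 2(i), which completes the proof. ∎

### E. Collections of hyperrectangles

Hyperrectangles are the case in which the safe sets of [1] are cheapest to compute. Let $\mathcal Y$ be a finite union of hyperrectangles. Their facet hyperplanes form a grid, and we let $\delta$ be the least distance between two distinct parallel hyperplanes of this grid.

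**Theorem 4.** *Such a set $\mathcal Y$ has a decomposition $\mathcal C$ into hyperrectangles as follows.*

*(i) If $d=2$ and $\mathcal Y$ is a polygonal domain, $\mathcal C$ is a connected collection and $N_{\mathcal C}\le21120L^\square+3$.*

*(ii) If $d\ge3$, then $N_{\mathcal C}\le d^2L^\square+d+1$.*

*In both cases every element, and its intersection with each of its weak extensions, contains a ball of radius $\delta/8$.*

*Proof.* Call a maximal sequence of consecutive grid cells of $\mathcal Y$ along one axis a *row*. The cells that meet the interior of a hyperrectangle $K\subseteq\mathcal Y$ form a rectangular block in $\mathcal Y$. Hence at most $dL^\square(p,q)$ moves along rows lead from a cell containing $p$ to a cell containing $q$.

(i) Let $G$ be the adjacency graph of the cells, with the rows as tracks. Coloring the rows by direction gives case (b) with $\Lambda=2$. Proposition 1 yields rectangular pieces such that those of $p$ and $q$ are at distance at most $7040L^\square(p,q)$.

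Cut each piece horizontally into a lower slab of height $\delta/4$, an upper slab of height $\delta/4$, and a core. Repeatedly merge lower slabs that share a vertical side, and do the same for upper slabs. The cores of adjacent pieces are within three gates. Each slab is adjacent to the core of its piece. This gives the stated bound.

Suppose two of the resulting rectangles meet only at a point $z$. They occupy opposite quadrants at $z$. Since $\mathcal Y$ is a polygonal domain, a third rectangle has a corner at $z$.

- If $z$ is on a horizontal grid line, two of these three are slabs of the same kind lying side by side.
- Otherwise $z$ is at distance $\delta/4$ from such a line, and all four quadrants are occupied. The two rectangles facing the line are again slabs of the same kind lying side by side.

In both cases the two slabs would have been merged. So $\mathcal C$ is a connected collection.

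(ii) Halve each cell in every direction, and label its $2^d$ parts by $\{0,1\}^d$. Let $e_i$ be the unit vectors, with indices modulo $d$. Along each row in direction $i$, merge all parts labeled $e_{i+1}$ or $e_{i+1}+e_i$ into one hyperrectangle. For $d\ge3$ these $2d$ labels are distinct, so we obtain a decomposition.

Every row is now spanned by a single element. Any two elements containing parts of the same cell are within $d$ gates. A path from $p$ to $q$ therefore needs at most $d(dL^\square+1)$ gates.

Finally, the sets in the last claim are hyperrectangles whose facets lie on a grid of spacing at least $\delta/4$. ∎

### F. Consequences for the reference governor

It remains to relate transitions to time. We use the following class of systems.

**Assumption 2.** System (2) consists of $d$ uncoupled single-input single-output axes. Each has a nonnegative step response, and its transfer function has no pole and no zero in $(0,\infty)$.

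Such a system crosses a polytope in a time that does not depend on the shape of the polytope.

**Lemma 4.** *Under Assumptions 1 and 2 there is $T_0$, depending only on the system, with the following property. Let $p,q$ be interior to a polytope $K$, and suppose that the axes are identical or that $K$ is a hyperrectangle. Then some $T_0$ commands, ending with $q$ and satisfying (3) with $K_k=K$, lead from the equilibrium for $p$ to the equilibrium for $q$.*

*Proof.* Write the transfer function of one axis as $b(\xi)/a(\xi)$, where $\xi$ is the unit delay and $a,b$ are coprime polynomials with $a(1)=b(1)=1$. Both are positive on $(0,\infty)$.

By Pólya's theorem [14], a real polynomial that is positive on $(0,\infty)$ has nonnegative coefficients after multiplication by $(1+\xi)^M$, for all large $M$. Fix such an $M$ for both $a$ and $b$. Let $\alpha_j\ge0$ be the coefficients of $2^{-M}(1+\xi)^Ma(\xi)$.

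From rest at $0$, apply the commands $w_k=\sum_{j\le k}\alpha_j$. The output increments are the coefficients of $2^{-M}(1+\xi)^Mb(\xi)$. So both $w_k$ and $y_k$ increase to $1$ in finitely many steps. By observability, the state is then at equilibrium. Let $T_0$ exceed this number of steps for every axis.

Let $h_i\ge0$ be the step response, with $h_i=0$ for $i<0$. If the command is frozen after time $k$, the output at time $i$ is

$$0\le\sum_{j\le k}\alpha_jh_{i-j}\le y_i\le1.$$

Now shift and scale each axis so that it moves from its coordinate of $p$ to that of $q$. All commands and predicted outputs lie in the bounding box of $p$ and $q$. For identical axes they lie on $[p,q]$. In either case they stay in a compact subset of $\operatorname{int}K$, which gives (3). ∎

**Proposition 2.** *Let Assumption 1 hold, and let $p,q$ be interior to elements of a decomposition $\mathcal C$. Then*

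$$T^\star\ge L,\qquad T^\square\ge L^\square,\qquad T_{\mathcal C}\ge N_{\mathcal C}-1.$$

*If Assumption 2 also holds and the axes are identical, then $T^\star\le T_0L$ and $T_{\mathcal C}\le2T_0N_{\mathcal C}$. The last bound holds for different axes too if all elements are hyperrectangles.*

*Proof.* By (3), $v_{k-1},v_k\in\operatorname{int}K_k$, which gives the first two bounds. An interior point of an element lies in no other element. An interior point of a weak extension lies in no element other than the two that generate it. Consecutive commands therefore lie in equal or adjacent elements, which gives the third bound.

The bound on $T^\star$ follows from $L$ applications of Lemma 4. For $T_{\mathcal C}$, take a shortest path of elements. At each of its gates, pick two interior points of the weak extension, one interior to each element. Then apply Lemma 4 to the $2N_{\mathcal C}-1$ resulting moves. For the last claim, note that weak extensions of hyperrectangles are hyperrectangles. ∎

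Combining Proposition 2 with Theorems 1–4 gives our final result.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and consider setpoints that are interior to elements.*

*(i) For identical axes and $d=2$, the collection of Theorem 3 satisfies $T_{\mathcal C}\le2\kappa T_0\log n\cdot T^\star$. Every decomposition of the polygon of Theorem 1 has a pair with $T^\star\le T_0$ and $T_{\mathcal C}\ge m$.*

*(ii) For identical axes and $d\ge3$, the decomposition of Theorem 2 satisfies $T_{\mathcal C}\le64T_0T^\star$.*

*(iii) The decompositions of Theorem 4 satisfy $T_{\mathcal C}\le\kappa_dT_0T^\square$, where $\kappa_d$ depends only on $d$.*

*Remark 1.* The lower bound on $T_{\mathcal C}$ needs only Assumption 1, and it applies to the command governor of [1]. The upper bounds use the same safe sets with the shaped commands of Lemma 4. We do not claim them for that command governor.

*Remark 2.* Theorems 2 and 3 use thin elements and give no lower bound on the margin $\epsilon$. With Theorem 4, the intermediate setpoints can be placed at the centers of the balls of radius $\delta/8$. The margin is then limited only by $\delta/8$ and by the distances of $p$ and $q$ to the boundaries of their elements.

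## IV. Examples

### A. Underdamped oscillators

Consider the axis $\ddot y=-\omega_{\rm n}^2(y-v)-2\zeta\omega_{\rm n}\dot y$ with $0<\zeta<1$. Put $\sigma=\zeta\omega_{\rm n}$ and $\omega=\omega_{\rm n}\sqrt{1-\zeta^2}$. The step response

$$h(t)=1-e^{-\sigma t}\Big(\cos\omega t+\frac\sigma\omega\sin\omega t\Big)$$

is nonnegative for $t\ge0$, and its derivative has the sign of $\sin\omega t$. With a zero-order hold of period $\Delta<\pi/\omega$, the transfer function is

$$\frac{h(\Delta)z+e^{-2\sigma\Delta}h(-\Delta)}{z^2-2e^{-\sigma\Delta}\cos(\omega\Delta)z+e^{-2\sigma\Delta}},$$

where $h(-\Delta)$ is given by the same formula. The poles are not real, and the zero is negative because $h(\pm\Delta)>0$. Assumptions 1 and 2 therefore hold.

Identical oscillators are thus covered by all of Theorem 5. Oscillators with the parameters of the mass-spring-damper examples in [1], without the velocity bounds imposed there, are covered by part (iii).

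### B. A pyramidal obstacle

This example explains why Theorems 2 and 4(ii) are stated for decompositions. Let $\mathcal Y\subset\mathbb R^3$ be a large box with the interior of a pentagonal pyramid removed.

In any decomposition, each of the five lateral faces has a two-dimensional intersection with some element containing the apex. By convexity, these five elements are distinct. In a connected collection they would be pairwise adjacent, with gates through the apex. On a small sphere about the apex this gives a planar drawing of $K_5$, which is impossible.

So no connected collection represents this set exactly. Lemma 2(ii) turns the decomposition of Theorem 2 into one, with the same adjacency graph, at an arbitrarily small loss of volume.

## V. Conclusion

We determined the order of the worst-case number of transitions lost by forbidding polytopes to overlap. The loss is a factor $\Theta(\log n)$ in planar polygonal domains and a constant factor for hyperrectangles. In dimension at least three, with low-dimensional contacts allowed, it is an additive constant. For the position-constrained systems of Theorem 5, the minimum maneuver time has the same multiplicative orders.

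We do not know whether the planar bound can be attained with nearly linearly many elements, or with a margin comparable to the clearance of the domain. Velocity and input constraints, under which the lengths of the elements also matter, remain to be treated.
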